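\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the rank needed to make local search exponential\\ in quadratic binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the rank of a binary quadratic function can be if every descending single-flip local search method is to take exponentially many steps, and show that the answer is two. For convex functions of rank two it is also NP-hard to find any local minimum that local search can reach, and PSPACE-complete to decide whether it can get below a given value. In rank one, a simple pivoting rule needs only $O(n^2)$ steps.
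\end{abstract}

\section{Introduction}
This note is about local search for the problem
\begin{equation}\label{eq:1}
\min_{\vx\in\{0,1\}^n} f(\vx)=\tfrac12\vx^\T\vQ\vx+\vb^\T\vx
\end{equation}
with integer data and symmetric $\vQ$. A \emph{descent} in the $k$-flip neighborhood is a sequence of binary vectors in which each step changes at most $k$ components and strictly decreases $f$. It ends when no such step exists, that is, at a local minimum. A local search method is any rule that produces a descent from a given initial vector. Until Section~\ref{sec:k} we take $k=1$.

Papp \cite{Papp} gave explicit instances on which every descent from $\vz$ is exponentially long. (That there are instances and initial vectors with only long descents also follows from the PLS-reductions of Sch\"affer and Yannakakis \cite{SY}.) His polynomials grow by four variables at a time, and the new variables interact with the old ones through a single aggregate, their sum. Each stage, however, uses a different sum. Can a fixed number of linear aggregates serve all stages at once, and if so, how few? In other words, what is the least \emph{rank} of $\vQ$ at which every local search method can be forced to take exponentially many steps?

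Other constructions with this property aim for sparsity. They exist for maximum cut in graphs of degree four \cite{MT,MS} and, if cubic terms are allowed, for pathwidth three \cite{KV}. Bounded degree works against low rank: a connected graph of bounded degree has an induced matching of linear size, which forces rank $\Omega(n)$. We know of no published exponential bound for all descents at any fixed rank.

Several results suggest that fixed rank could be easy. If the interaction graph has a vertex cover of size $\tau$, then $\vQ$ can be chosen of rank at most $2\tau$, and steepest descent takes at most $4^\tau(n-\tau+1)$ steps \cite{Kaz}. At fixed rank, \eqref{eq:1} can be solved globally in polynomial time if $f$ is concave, and so can its continuous version for any $f$ \cite{AFLS,HCR}. Balancing the load of two identical machines is an NP-hard convex case of rank one, but single flips converge there in $O(n^2)$ steps \cite{BHW}; with three flips, some descents are exponentially long \cite{RSV}.

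We show that the threshold is exactly two. Section~\ref{sec:two} constructs instances with $\vQ$ positive semidefinite of rank two on which every descent from $\vz$ has at least $2^{(n-1)/14}$ steps. Section~\ref{sec:one} gives a rule that takes $O(n^2)$ steps in rank one. Section~\ref{sec:hard} shows that in rank two the outcome of local search is hard to compute by any method. Section~\ref{sec:k} carries the rank-two results over to every $k$. We do not settle the case of indefinite matrices of rank two, nor that of rank one with $k\ge2$.

The overall plan, which is to run a smaller instance, reset it, and run it again, is that of \cite{Papp}; related recursions appear in \cite{MT,MS}. The new difficulty is that old and new variables share the same two aggregates. The new variables must contribute exactly the same amount to both aggregates during the two runs, and must nevertheless react differently when each run ends.

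\section{The rank-two construction for the 1-flip neighborhood}\label{sec:two}

We describe an instance by a point $\vp_0\in\mathbb Z^2$ and, for each variable $x_i$, a \emph{vector} $\vv_i\in\mathbb Z^2$ and a \emph{threshold} $\theta_i\in\mathbb Z$. The \emph{position} and the objective are
\begin{equation}\label{eq:planar}
\vp(\vx)=\vp_0+\sum_i x_i\vv_i,\qquad
f(\vx)=\tfrac12\|\vp(\vx)\|^2-\sum_i\big(\theta_i+\tfrac12\|\vv_i\|^2\big)x_i .
\end{equation}
Up to a constant, $2f$ has the form \eqref{eq:1} with $Q_{ij}=2\ip{\vv_i}{\vv_j}$, so $\vQ$ is positive semidefinite of rank at most two. The discrete derivatives are the integers
\begin{equation}\label{eq:der}
\partial_i f(\vx)=f|_{x_i=1}-f|_{x_i=0}=\ip{\vv_i}{\vp(\vx)-x_i\vv_i}-\theta_i .
\end{equation}
A variable is \emph{on} if it equals $1$. An improving flip turns on a variable with a negative derivative or turns off one with a positive derivative. Reflecting the plane does not change $f$. Complementing a variable preserves the form \eqref{eq:planar} up to a constant, and replaces $(\vp_0,\vv_i,\theta_i)$ with $(\vp_0+\vv_i,-\vv_i,-\theta_i-\|\vv_i\|^2)$.

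Fix a sufficiently large multiple $K$ of $10$. The constants in our $O(\cdot)$ terms do not depend on $K$, except in bounds on encoding length. Let $r\ge K^2$ and $A\ge r^3$ be powers of $K$. An instance with a distinguished variable $z$, its \emph{flag}, is \emph{admissible} with parameters $r,A$ if
\begin{enumerate}
\item[(A1)] every vector $\vv_i=(\alpha,\beta)$ has $\alpha>0$ and $|\beta|\le (r/K)\alpha$;
\item[(A2)] $\vv_z=A(\nu,1)$ with $0<\nu\le 1/10$;
\item[(A3)] $\|\vp_0\|+\sum_{i\ne z}\|\vv_i\|\le A/r^2$, and $|\theta_i|\le (A/r^2)\|\vv_i\|$ for every $i$;
\item[(A4)] no descent from $\vz$ ever turns $z$ off.
\end{enumerate}

From an admissible $f$ we build an instance $f'$ with fourteen more variables. Put
\[
B=r^2A,\qquad D=r^3A,\qquad S=r^7A,\qquad A'=r^{14}A,\qquad r'=Kr .
\]
We use nearly vertical vectors $V_\lambda=(-\lambda/r,\,1)$ and nearly horizontal vectors $W_\sigma=(r,\sigma)$. For bounded indices,
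\begin{equation}\label{eq:ip}
\ip{V_\lambda}{W_\sigma}=\sigma-\lambda,\qquad
\ip{V_\lambda}{V_{\mu}}=1+O(r^{-2}),\qquad
\ip{W_\sigma}{W_{\tau}}=r^2+O(1).
\end{equation}
The old variables keep their vectors and thresholds, and the new ones are listed in Table~\ref{tbl:data}. The point $\vp_0$ is replaced by $\vp_0-\vv_{a_1}-\vv_{a_2}-\vv_{h_2}-\vv_{e_2}$, and the new position is denoted by $\vp'$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Variable & Vector & Threshold\\
\midrule
$w$ & $(A/r)W_{35}-\vv_z$ & $-A^2/2$\\
$e_1$ & $-BV_{34}$ & $-AB/(2r)$\\
$e_2$ & $BV_{36}$ & $-AB/(2r)$\\
$d$ & $DW_2$ & $-BD$\\
\midrule
$a_1$ & $180\,SV_1$ & $180\cdot130\,S^2$\\
$a_2$ & $-168\,SV_{-1}$ & $-168\cdot160\,S^2$\\
$a_3$ & $255\,SV_1$ & $-255\,BS/2$\\
$a_4$ & $-240\,SV_{-1}$ & $-240\cdot238\,S^2$\\
$a_5$ & $300\,SV_7$ & $-300\,S^2$\\
$h_1$ & $-3SW_{28}$ & $\ip{\vv_{h_1}}{\vp_0-\vv_{h_2}}-S$\\
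$h_2$ & $-5SW_{30}$ & $30S^2-\|\vv_{h_2}\|^2$\\
$h_3$ & $-4SW_{40}$ & $\ip{\vv_{h_3}}{\vp_0-\vv_{h_4}}-S$\\
$h_4$ & $\vv_{h_2}+\vv_{e_2}-\vv_{a_4}-\vv_{a_5}-\vv_{e_1}$ & $180S^2-\|\vv_{h_4}\|^2$\\
\midrule
$z'$ & $A'V_3$ & $-A'D/2$\\
\bottomrule
\end{tabular}
\caption{The new variables. Here $\vp_0$ is the point of the old instance, and $\vv_{h_4}=-5SW_{42}+O(S/r)$.}\label{tbl:data}
\end{table}

We call the old variables and $w,e_1,e_2,d$ \emph{small}, and the variables $a_i,h_i$ \emph{large}. The large variables will reset and run $f$ twice. The variables $e_1,e_2$ record which run is in progress, and $z'$ is the new flag.

Finally, we \emph{normalize} $f'$ by reflecting the first coordinate and complementing every variable whose vector then has a negative first coordinate. Only small variables get complemented.

Let $f_0$ have the single variable $z$, with $\vp_0=\vz$, $\vv_z=(A/10,A)$ and $\theta_z=1$, where $r=K^2$ and $A=r^3$. It is admissible, and its only descent from $0$ turns on $z$. Define $f_{m+1}=f_m'$.

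\begin{thm}\label{thm:main}
For $m\ge1$, the instance $f_m$ has $14m+1$ variables, coefficients of $O(m^2)$ bits, and a positive semidefinite matrix of rank two. Every descent of $f_m$ from $\vz$ has at least $2^m$ steps.
\end{thm}

The bound on the coefficients follows from admissibility: at stage $j$ we have $r=K^{j+2}$, and $A$ is multiplied by $r^{14}$. Admissibility and the bound on the number of steps follow by induction from the next lemma.

We say that a descent of $f'$ \emph{calls} $f$ when it reaches a point with the following property: the old variables are all $0$ (in the notation of $f$), and from then until $z$ is turned on, the improving flips of $f'$ are exactly those of $f$.

\begin{lem}\label{lem:step}
If $f$ is admissible, then $f'$ is admissible with parameters $r',A'$ and flag $z'$. Every descent of $f'$ from $\vz$ calls $f$. If this call turns on $z$, the descent calls $f$ again. If the second call also turns on $z$, the descent then turns on $z'$. In all other cases it ends with $z'=0$.
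\end{lem}

\begin{proof}
We start with the sizes. The vectors of the small variables have total length $O(r^4A)=O(S/r^3)$, and their ratios $|\theta_i|/\|\vv_i\|$ obey the same bound. For the small and large variables together, both bounds are $O(r^8A)$, before and after normalization. Also $|\theta_{z'}|/\|\vv_{z'}\|\le D$. Since $A'/r'^2\ge r^{11}A$, condition (A3) holds for $f'$. Conditions (A1) and (A2) can be read from Table~\ref{tbl:data}, and (A4) is proved in step 6 below. From now on we work with $f'$ before normalization, and allow the small variables to start with arbitrary values.

To show that certain flips are never undone, we use the following observation. Consider a face of the cube on which the variables in a set $I$ are free. Say that it has \emph{radius} $O(X)$ if $\|\vp'\|$ on the face, $\sum_{i\in I}\|\vv_i\|$, and $|\theta_i|/\|\vv_i\|$ for $i\in I$ are all $O(X)$. By \eqref{eq:der}, $f'$ varies by $O(X^2)$ on such a face. Since $r$ is large, we obtain:
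\begin{quote}
$(*)$\quad A step that leaves the face and decreases $f'$ by at least $rX^2/3$ lands below every point of the face, so the descent never returns to it.
\end{quote}

\begin{table}[t]
\centering\small\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{rlcrrrrrrrrr}
\toprule
Row & On & $(t,y)$ & $a_1$ & $a_2$ & $a_3$ & $a_4$ & $a_5$ & $h_1$ & $h_2$ & $h_3$ & $h_4$\\
\midrule
0 & none & $(5,138)$ & $3$ & $17$ & $133$ & $95$ & $104$ & $\mathbf{-12}$ & $6$ & $192$ & $300$\\
1 & $h_1$ & $(2,54)$ & $\mathbf{-78}$ & $104$ & $52$ & $182$ & $41$ & $-12$ & $+$ & $+$ & $+$\\
2 & $h_1a_1$ & $(2,234)$ & $-78$ & $\mathbf{-76}$ & $232$ & $2$ & $221$ & $-4872$ & $+$ & $+$ & $+$\\
3 & $h_1a_1a_2$ & $(2,66)$ & $-246$ & $-76$ & $64$ & $170$ & $53$ & $0$ & $+$ & $+$ & $+$\\
4 & $a_1a_2$ & $(5,150)$ & $-165$ & $-163$ & $145$ & $83$ & $116$ & $0$ & $\mathbf{-6}$ & $60$ & $144$\\
5 & $h_2a_1a_2$ & $(0,0)$ & $-310$ & $-8$ & $0$ & $238$ & $1$ & $+$ & $-6$ & $+$ & $+$\\
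\midrule
6 & $h_2a_1a_2a_3$ & $(0,255)$ & $-55$ & $-263$ & $0$ & $\mathbf{-17}$ & $256$ & $+$ & $-7401$ & $+$ & $+$\\
7 & $h_2a_1a_2a_3a_4$ & $(0,15)$ & $-295$ & $-23$ & $-240$ & $-17$ & $16$ & $+$ & $\mathbf{39}$ & $+$ & $+$\\
8 & $a_1a_2a_3a_4$ & $(5,165)$ & $-150$ & $-178$ & $-95$ & $-172$ & $131$ & $75$ & $39$ & $\mathbf{-45}$ & $9$\\
9 & $h_3a_1a_2a_3a_4$ & $(1,5)$ & $-306$ & $-14$ & $-251$ & $-8$ & $\mathbf{-1}$ & $+$ & $+$ & $-45$ & $+$\\
10 & $h_3a_1a_2a_3a_4a_5$ & $(1,305)$ & $-6$ & $-314$ & $\mathbf{49}$ & $-308$ & $-1$ & $+$ & $+$ & $-9945$ & $+$\\
11 & $h_3a_1a_2a_4a_5$ & $(1,50)$ & $-261$ & $-59$ & $49$ & $-53$ & $-256$ & $+$ & $+$ & $0$ & $+$\\
12 & $a_1a_2a_4a_5$ & $(5,210)$ & $-105$ & $-223$ & $205$ & $-217$ & $-124$ & $660$ & $534$ & $0$ & $\mathbf{-36}$\\
13 & $h_4a_1a_2a_4a_5$ & $(0,0)$ & $-310$ & $-8$ & $0$ & $-2$ & $-299$ & $+$ & $+$ & $+$ & $-36$\\
\bottomrule
\end{tabular}
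\caption{Derivatives of $f'$ with respect to the large variables when $z'=0$. They are divided by $S^2$ and, column by column, by $180,168,255,240,300,3,5,4,5$. Each entry is correct up to $O(1/r)$ for all values of the small variables, and $+$ stands for a value above $r^2$. Improving flips are in bold. The zeros are resolved in the proof.}\label{tbl:run}
\end{table}

Table~\ref{tbl:run} lists fourteen states of the large variables, which we call rows. In each row $\vp'=S(tr,y)+O(S/r)$. By \eqref{eq:der}, the entries for $a_1,\dots,a_5$ are
\begin{gather*}
y-t-130-180a_1,\qquad 160-y-t-168a_2,\qquad y-t-255a_3,\\
238-y-t-240a_4,\qquad y-7t+1-300a_5 .
\end{gather*}
In row 5 (with $c=1$) and in row 13 (with $c=2$), the definitions give the exact identity
\begin{equation}\label{eq:exact}
\vp'=\vp(\vx)+w\vv_w+e_c\vv_{e_c}+(e_{3-c}-1)\vv_{e_{3-c}}+d\vv_d ,
\end{equation}
where $\vx$ denotes the old variables. The position is therefore $-\vv_{h_2}+O(S/r^3)$ in row 4 and $-\vv_{h_4}+O(S/r^3)$ in row 12. This gives the entries for $h_1,h_2$ in row 4 and for $h_3,h_4$ in row 12. The rest of those columns follows from \eqref{eq:ip}, because turning on a variable $j\ne i$ adds $\ip{\vv_i}{\vv_j}$ to $\partial_if'$.

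We also need the following formulas, each valid when the variable in question is off:
\begin{equation}\label{eq:five}
\begin{gathered}
\frac{\partial_{e_1}f'}{B}=\frac{A}{2r}-\ip{V_{34}}{\vp'},\qquad
\frac{\partial_{e_2}f'}{B}=\frac{A}{2r}+\ip{V_{36}}{\vp'},\qquad
\frac{\partial_{d}f'}{D}=B+\ip{W_2}{\vp'},\\
\frac{\partial_{a_3}f'}{255S}=\frac B2+\ip{V_1}{\vp'},\qquad
\frac{\partial_{z'}f'}{A'}=\frac D2+\ip{V_3}{\vp'} .
\end{gathered}
\end{equation}
In all rows but 5 and 13 we have $y-3t\ge2$, so $z'$ cannot be turned on there. We now follow an arbitrary descent.

\begin{enumerate}
\item In rows 0, 1 and 2 exactly one large variable has an improving flip, whatever the small variables do. The descent therefore reaches row 3.

\item \emph{The reset.} For $c=1,2$, let $\xi_c$ be the state of the small variables in which only $e_{3-c}$ is on. The vectors of the old variables, of $w$ and of $d$ satisfy (A1), so $\ip{\vv_i}{W_\sigma}\ge\|\vv_i\|$ for these variables whenever $28\le\sigma\le50$. The products for $e_1$ and $e_2$ are $B(34-\sigma)$ and $B(\sigma-36)$. Thus, for $28\le\sigma\le33$, every small variable has $|\ip{\vv_i}{W_\sigma}|\ge\|\vv_i\|/2\ge1/2$, and the product is negative exactly when the variable is on in $\xi_1$. The same holds with $\xi_2$ for $40\le\sigma\le50$.

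In rows 3 and 4 the derivative of a small variable is $tS\ip{\vv_i}{W_{y/t}}+O(S/r)\|\vv_i\|$, with $y/t=33$ and $30$, respectively. Hence the improving small flips are exactly those that move towards $\xi_1$. In both rows, \eqref{eq:exact} and the choice of $\theta_{h_1}$ give
\[
\partial_{h_1}f'=S-3S\sum_i|\ip{\vv_i}{W_{28}}| ,
\]
where the sum is over the small variables that differ from $\xi_1$. This is positive at $\xi_1$ and negative elsewhere. The descent must therefore reach $\xi_1$, turn off $h_1$, and turn on $h_2$. It arrives in row 5 with the small variables at $\xi_1$.

\item \emph{The call.} Suppose that the descent is at $\xi_c$, in row 5 if $c=1$ and in row 13 if $c=2$. Let $F$ be the face through this point on which the old variables and $w$ are free. By \eqref{eq:exact}, it has radius $O(A)$. On $F$ the derivatives of $d,a_3,z'$ are positive by \eqref{eq:five}, and $\partial_{e_{3-c}}f'/B=-B+O(A)$ is negative. Together with Table~\ref{tbl:run}, this shows that the descent can leave $F$ only by turning on $e_c$. Note also that
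\[
\ip{\vv_z}{\vv_w}=A^2(\nu+35/r-\nu^2-1)\le-0.8A^2 .
\]
There are three stages within $F$.
\begin{itemize}
\item While $z=w=0$, we have $\vp'=\vp(\vx)=O(A/r^2)$, so neither $w$ nor $e_c$ can be turned on. This is a call of $f$. If it stops with $z=0$, the descent of $f'$ ends too.
\item While $z=1$ and $w=0$, the old variables continue a descent of $f$, so $z$ stays on by (A4). Turning on $w$ is improving. By \eqref{eq:five}, $\partial_{e_c}f'/B=(-1)^cA+O(A/r)$.
\item While $z=w=1$, both of these variables have negative derivatives and stay on. Now $\vp'=(A/r)W_{35}+O(A/r^2)$, so $\partial_{e_c}f'/B=-A/(2r)+O(A/r^2)$ for both values of $c$.
\end{itemize}
Consequently, if the call turns on $z$, the descent must later turn on $e_c$. This step gains at least $AB/(3r)=rA^2/3$, so by $(*)$ the descent does not return to $F$. After it, for all values of the old variables and $w$, we have $\vp'=\vv_{e_c}+O(A)$ and $\partial_{e_{3-c}}f'/B=-2B+O(A)<0$.

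\item \emph{The end of the first call.} For $c=1$, the last three quantities in \eqref{eq:five} are now $33B+O(rA)$, $-B/2+O(A)$ and $D/2+O(B)$. So the next flip outside the old variables and $w$ turns on $a_3$, and the descent cannot stop before making it. It gains at least $BS=r(r^4A)^2$. Row 5 with all small variables free is a face of radius $O(r^4A)$. By $(*)$, therefore, $a_3$ is not turned off in row 6.

\item By Table~\ref{tbl:run}, the descent passes through rows 6 to 10 and reaches row 11. Step 2 applies again, with $\xi_2$ and $h_3$ in place of $\xi_1$ and $h_1$, because $y/t=50$ in row 11, $y/t=42$ in row 12, and $\vv_{h_3}=-4SW_{40}$. The descent arrives in row 13 at $\xi_2$, and step 3 applies with $c=2$.

\item \emph{The end of the second call.} For $c=2$, the last three quantities in \eqref{eq:five} are $-33B+O(rA)$, $3B/2+O(A)$ and $D/2+O(B)$. So this time $d$ is turned on, with a gain of at least $BD=rB^2$. The face that this step leaves, with the old variables and $w,e_1,e_2$ free, has radius $O(B)$. By $(*)$, $d$ stays on as long as the large variables and $z'$ do not change.

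Now $\vp'=DW_2+O(B)$, and the last two quantities in \eqref{eq:five} are $D+O(B)$ and $-D/2+O(B)$. No large variable can be flipped, and $z'$ must be turned on. This gains at least $A'D/3=r(r^8A)^2/3$. The whole face $z'=0$ has radius $O(r^8A)$, so by $(*)$, $z'$ is never turned off. This proves (A4) for $f'$.\qedhere
\end{enumerate}
\end{proof}

\section{A short descent in rank one}\label{sec:one}

The rank in Theorem~\ref{thm:main} cannot be lowered. The rule that shows this is in the spirit of the priority rules used in load balancing games \cite{EKM}, but it has to cope with an arbitrary linear term.

\begin{thm}\label{thm:one}
If $\vQ$ has rank at most one, then from every initial vector a descent with at most $n^2/4+2n$ steps can be computed in polynomial time.
\end{thm}

\begin{proof}
After multiplying $f$ by a positive integer, we have $\vQ=\pm\vq\vq^\T$ with an integer vector $\vq$. Variables with $q_i=0$ are independent of the others and need at most one flip each. By complementing variables, we may then assume that every $q_i$ is positive. Let $p=\vq^\T\vx$.

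If $\vQ=-\vq\vq^\T$, turning a variable on only decreases the derivatives of the others. It suffices to turn variables off while this is improving, and then to turn variables on while that is improving. This takes at most $2n$ steps.

Let $\vQ=\vq\vq^\T$. Then $\partial_if=q_i(p-q_ix_i-l_i)$ for some rational $l_i$. Put $u_i=l_i+q_i$. Turning $i$ on is improving exactly when $p<l_i$, and it results in $p<u_i$. Turning $i$ off is improving exactly when $p>u_i$, and it results in $p>l_i$. We use the following rule, in which either direction may be chosen when both are available:
\begin{quote}
\emph{Among the variables that can be turned on, choose one with the largest $u_i$. Among those that can be turned off, choose one with the smallest $l_i$.}
\end{quote}

Call $(j,i)$ an \emph{inversion} if $l_j<l_i$, $u_j<u_i$, $x_j=1$ and $x_i=0$. Initially there are at most $n^2/4$ inversions, and the rule never creates one. Indeed, let $l_j<l_i$ and $u_j<u_i$. If both variables are off and $j$ can be turned on, then so can $i$, which has priority. The case in which both are on is symmetric.

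It remains to show that every flip of a variable, except its last, destroys an inversion. By symmetry, suppose that step $t_0$ turns on $i$, and that $i$ is turned off later. Let $\bar p<l_i$ be the value of $p$ just before step $t_0$. Just after it, $\bar p<p<u_i$.

Let $t_1$ be the first later step that results in $p>u_i$. It turns on a variable $g$ with $u_g>u_i$. Between the two steps $p\le u_i<u_g$, so $g$ was not turned off in that time. Thus $g$ was already off at step $t_0$. As the rule chose $i$, we have $l_g\le\bar p$, and hence $p<\bar p$ just before step $t_1$.

Let $t_2$ be the first step after $t_0$ that results in $p<\bar p$, so that $t_0<t_2<t_1$. It turns off a variable $j$. Just before it $u_j<p\le u_i$, and just after it $l_j<p<\bar p<l_i$. From step $t_0$ until step $t_2$ we had $p\ge\bar p>l_j$, so $j$ was not turned on in that time. Hence $j$ was on at step $t_0$, and that step destroyed the inversion $(j,i)$.
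\end{proof}

\section{Hardness of predicting the outcome}\label{sec:hard}

Theorem~\ref{thm:main} leaves open whether the end of a long descent can be found without following it. In rank one, Theorem~\ref{thm:one} finds the end of some descent in polynomial time. In rank two, the construction can be made to search through all subset sums of a given list.

We use the NP-completeness of subset sum and the PSPACE-completeness of its quantified form \cite{Tra,FJ}: given nonnegative integers $\omega_j,\omega_j'$ and an integer $T$, decide whether
\begin{equation}\label{eq:qss}
\forall\alpha_m\,\exists\beta_m\cdots\forall\alpha_1\,\exists\beta_1:\quad
\sum_{j=1}^m(\alpha_j\omega_j+\beta_j\omega'_j)=T ,
\end{equation}
where all the quantified variables range over $\{0,1\}$.

\begin{thm}\label{thm:hard}
Consider instances of \eqref{eq:1} with $\vQ$ positive semidefinite of rank two.
\begin{enumerate}
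\item[(a)] It is NP-hard to find a local minimum at which some descent from $\vz$ ends.
\item[(b)] It is PSPACE-complete to decide whether some descent from $\vz$ reaches a value below a given number.
\end{enumerate}
\end{thm}

\begin{proof}
We replace $f_0$ with a \emph{test} of an integer $\eta$. Keep $r$, $A$ and $\vv_z=(A/10,A)$, and let the initial position be $\varepsilon\eta\,(1,1)$, where $\varepsilon>0$ and $\varepsilon(|\eta|+1)\le1/100$. Let $s_1$ and $s_2$ be variables with vectors $(1,-2)$ and $(2,-1)$. Their inner products with $\vv_z$ are $-1.9A$ and $-0.8A$.

The \emph{inequality test} has the variables $s_1,s_2,z$, with thresholds $0,0,-A/2$. At $\vz$ the derivatives of $s_1$ and $s_2$ are $-\varepsilon\eta$ and $\varepsilon\eta$, and that of $z$ is positive. If $\eta=0$, then $\vz$ is a local minimum. Otherwise the descent turns on one of $s_1,s_2$, then $z$, then the other, and stops.

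The \emph{equality test} has the variables $s_1,z$, with thresholds $\varepsilon/2$ and $-1.9A+\varepsilon A/2$. The only possible first step turns on $s_1$, and it is improving exactly when $\eta\ge0$. After it, turning on $z$ is improving exactly when $\eta\le0$, and no other step is possible. Thus $z$ is turned on exactly when $\eta=0$, and the descent then stops.

With $\varepsilon=0$ both tests are admissible. Apply the construction of Section~\ref{sec:two} to a test $m$ times, and attach labels to some of the variables, as follows.
\begin{itemize}
\item For (a), use the inequality test. At stage $j$, label $h_2$ with $0$ and $h_4$ with $\omega_j$.
\item For (b), use the equality test, and at each stage give each of $h_2,h_4$ a twin with the same vector and threshold. At stage $j$, label the two copies of $h_2$ with $0$ and $\omega_j'$, and those of $h_4$ with $\omega_j$ and $\omega_j+\omega_j'$.
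\end{itemize}
When one twin is on, the entry of the other in Table~\ref{tbl:run} is $+$. The proof of Lemma~\ref{lem:step} is therefore unchanged, except that in rows 4 and 12 the descent may choose either twin.

Let $\eta(\vx)$ be $-T$ plus the sum of the labels of the variables that are on, in the sense of Table~\ref{tbl:run}. This is an affine function of $\vx$. In the squared norm in \eqref{eq:planar}, add $\varepsilon\eta(\vx)(1,1)$ to the position, using the coordinates of the test. Also restore the $\varepsilon$-terms in the thresholds of the test. The matrix remains positive semidefinite of rank two for small $\varepsilon$. Choose $\varepsilon$ with polynomially many bits, so small that in addition $\varepsilon(|\eta|+1)\le1/100$ everywhere and every value of the objective changes by less than $1/2$.

The unperturbed values differ by integers, so every strict inequality between two of them survives. Steps 1--6 of the proof of Lemma~\ref{lem:step} use only such inequalities, together with the behavior of the called instance. By induction on the stage, the description of the descents in Lemma~\ref{lem:step} remains valid, and so does (A4). Whenever the test is called, each stage is in row 5 or row 13 and contributes exactly one label to $\eta$.

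In (a), the test is called with $\eta=\sum_{j\in J}\omega_j-T$ for each $J\subseteq\{1,\dots,m\}$ in turn, until $\eta=0$ occurs. If some subset sums to $T$, every descent ends with the outermost flag off. Otherwise every descent ends with it on. Thus the end of any descent decides subset sum.

In (b), a stage turns on its flag exactly when both of its calls succeed, and a twin is chosen freely before each call. So some descent turns on the outermost flag exactly when \eqref{eq:qss} holds. By step 6, this happens exactly when the descent gets more than $A'D/4$ below its initial value, where $A'$ and $D$ are the parameters of the last stage.

Clearing denominators completes both reductions. The problem in (b) is in PSPACE by Savitch's theorem, since a descent can be guessed one step at a time.
\end{proof}

\section{Extension to $k$ flips}\label{sec:k}

Papp \cite{Papp} passes from one flip to $k$ flips by making $k$ copies of each variable and penalizing every disagreement with a separate square. That would raise the rank, so we fold all the penalties into the existing position.

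Write an $n$-variable instance \eqref{eq:planar} as $f=\frac12\|\vp\|^2+\ell$ with $\ell$ linear. Let $U\ge1$ be an integer of polynomial encoding length that bounds $\|\vp\|$ and $|\ell|$ on the cube. For $kn$ binary variables $x_{ij}$, put $\vx_1=(x_{11},\dots,x_{1n})$ and define
\[
\Delta=\sum_{i=2}^k\sum_{j=1}^n2^{in+j}(x_{ij}-x_{1j}),\qquad
f^{(k)}=\tfrac12\big\|\vp(\vx_1)+(4U\Delta,\,0)\big\|^2+\ell(\vx_1).
\]
A nonempty signed sum of distinct powers of two is not zero. Hence $\Delta=0$ exactly when the copies of each variable agree, and in that case $f^{(k)}=f(\vx_1)$. At every other point, $f^{(k)}\ge\frac12(3U)^2-U>\max f$.

A $k$-flip descent of $f^{(k)}$ from $\vz$ therefore visits only points at which the copies agree, and each of its steps flips the $k$ copies of one variable. These descents correspond exactly to the $1$-flip descents of $f$ from $\vz$. Applying this to the instances of Theorems~\ref{thm:main} and~\ref{thm:hard} gives the following.

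\begin{thm}\label{thm:k}
Fix $k\ge1$. For $m\ge1$, the function $f_m^{(k)}$ has $k(14m+1)$ variables, coefficients of $O(m^2)$ bits, and a positive semidefinite matrix of rank two. Every $k$-flip descent of $f_m^{(k)}$ from $\vz$ has at least $2^m$ steps. Both parts of Theorem~\ref{thm:hard} also hold for $k$-flip descents.
\end{thm}

\end{document}
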